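# Exact Classification with Two-Layer Nets in General Position: Local up to Dimension Three, Non-local from Dimension Four

Claude

*Autonomous unpublished manuscript*

Gibson proved that a bounded union of polygons with no three concurrent bounding lines is the decision region of a two-layer threshold network unless one of those lines is inconsistent. We examine how far this extends to bounded polyhedral sets in $\mathbb R^n$ with no $n+1$ concurrent bounding hyperplanes, classified up to null sets. For $n\le3$, every such unrealisable set is already unrealisable near two points. For every $n\ge4$ and $\varepsilon>0$, we construct an unrealisable union of disjoint boxes in the unit cube which can be made realisable by a change inside *any* one ball of radius $\varepsilon$ centred in the cube. All its hyperplane sections are realisable. For disjoint convex polytopes with distinct facet hyperplanes in general position, we give a geometric characterisation of realisability valid in all dimensions. For arbitrary unions of axis-parallel boxes, deciding realisability is P-complete in each fixed dimension $n\ge4$.

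## 1. INTRODUCTION

This paper concerns the decision regions of networks with one hidden layer of McCulloch–Pitts units and one output unit. Let $f(t)=1$ for $t\ge0$ and $f(t)=0$ otherwise, and let $F_n$ be the space of finite sums

$$g(\mathbf x)=b+\sum_i a_if(\mathbf w_i\cdot\mathbf x+q_i),\qquad \mathbf x\in\mathbb R^n.$$

A set $S$ is *realisable in* $C$ if some $g\in F_n$ is positive almost everywhere on $C\cap S$ and negative almost everywhere on $C\setminus S$. It is *realisable* if this holds with $C=\mathbb R^n$. The number of units is unrestricted.

Continuous functions can be approximated uniformly on compact sets by members of $F_n$ [1], but exact realisation is more delicate. Necessary conditions and sufficient conditions were found in [2–4]. Gibson [5] then showed that, for bounded planar sets with no three concurrent bounding lines, the only obstruction is a line which bounds the set from both sides. He raised the problem of higher dimensions, considered the hypothesis that no $n+1$ bounding hyperplanes meet, and found a second obstruction in $\mathbb R^3$. Both obstructions can be seen near two points, and both can be seen in a plane section.

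Brightwell, Kenyon and Paugam-Moisy [6] found a non-local planar obstruction, the critical cycle, for sets which violate the hypotheses of Gibson's theorem. We borrow from them the idea of a cyclic chain of inequalities between weights. Hassell Sweatman, Gibson and Mulgrew [7] continued the study in $n$ dimensions. We have not had access to the text of [7], and claim no priority for the three-dimensional Theorem 4 below, which is included to show that dimension four is the exact threshold. Mayoraz [8] proved that recognising realisable sets is NP-hard in the general setting, where the dimension may vary. More recent work on threshold networks [9, 10] is mainly concerned with representing or approximating the values of a function.

Our main result, Theorem 6, is that from dimension four onwards general position no longer makes realisability a local property. Neither hyperplane sections nor small neighbourhoods of a bounded number of points can decide it, even for disjoint boxes. The cause is a third obstruction, which we call a ridge cycle. Theorem 5 shows that, for disjoint convex polytopes with distinct facet hyperplanes in general position, no further obstruction appears in any dimension. Theorem 8 shows that for general unions of boxes in $\mathbb R^4$ the problem is P-complete, even when all three obstructions are absent.

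## 2. REALISABLE SETS IN GENERAL POSITION

Polytopes are compact, convex and $n$-dimensional, and boxes are axis-parallel.

**Definition 1** (cf. [5]). Let $S$ be a finite union of polytopes. A hyperplane is *essential* if it contains an $(n-1)$-dimensional piece of the boundary of $S$. It is *inconsistent* if $S$ lies on one side of it along one such piece and on the other side along another. We call $S$ *generic* if no $n+1$ essential hyperplanes have a common point.

Every union of boxes is generic.

**Definition 2.** Let $S$ be generic, and let $X,Y,Z,W$ denote distinct essential hyperplanes.

(i) $Y$ *cuts* $X$ if there is a point of $X\cap Y$ near which $S$ coincides with a half-space bounded by $X$. If each cuts the other, they form a *crossed pair*.

(ii) $\{X,Y\}$ is a *ridge* if there is a point of $X\cap Y$ near which $S$ is the intersection or the union of two half-spaces bounded by $X$ and $Y$. The pair $\{Z,W\}$ *cuts* this ridge if $Z\cap W$ contains such a point.

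(iii) A *ridge cycle* is a cyclic sequence of ridges, each of which is cut by the next.

The two sloping planes in [5, Fig. 9] form a crossed pair. Crossed pairs require $n\ge3$, and ridge cycles require $n\ge4$.

**Lemma 3.** *Let $S$ be generic. If it has an inconsistent hyperplane or a crossed pair, then there are two points such that $S$ is unrealisable in every open set containing both. If it has a ridge cycle, then it is unrealisable.*

**Theorem 4.** *For $n\le3$, a generic set is realisable if and only if it has no inconsistent hyperplane and no crossed pair.*

**Theorem 5.** *Let $S\subset\mathbb R^n$ be a generic union of pairwise disjoint polytopes, no two of which have a facet hyperplane in common. Then $S$ is realisable if and only if it has no crossed pair and no ridge cycle.*

**Theorem 6.** *Let $n\ge4$ and $\varepsilon>0$. There is a finite family of pairwise disjoint boxes in $[0,1]^n$, with distinct facet hyperplanes and with union $S$, such that*

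(i) *$S$ is unrealisable, but the union of every proper subfamily is realisable;*

(ii) *every ball of radius $\varepsilon$ centred in $[0,1]^n$ contains one of the boxes;*

(iii) *for every hyperplane $Q$, the section $S\cap Q$ is realisable as a subset of $Q\cong\mathbb R^{n-1}$.*

The proofs use an auxiliary result which replaces the unknown network by finitely many numbers.

Call a finite family $\mathcal A$ of hyperplanes *simple* if any members with a common point have linearly independent normals. A generic set is a union of closed cells of its essential hyperplanes, and these form a simple family. Indeed, their normals span $\mathbb R^n$ because the set is bounded. A dependent subfamily with a common point could therefore be enlarged to more than $n$ hyperplanes through a point.

Let $S$ be a union of closed cells of a simple family $\mathcal A$. For each $H\in\mathcal A$ fix an affine function $\ell_H$ with zero set $H$, and write $\ell_I=(\ell_H)_{H\in I}$. Let $I(p)$ be the set of members of $\mathcal A$ through $p$. By simplicity, the functions $\ell_H$, $H\in I(p)$, take any prescribed signs, zero included, at points arbitrarily close to $p$. Each $s\in\{\pm1\}^{I(p)}$ thus specifies a cell at $p$. We call $s$ *inside* or *outside* at $p$ according as this cell lies in $S$ or not.

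Introduce an unknown $U_I(s)$ for every $I\subset\mathcal A$ with a common point and every $s\in\{\pm1\}^I$, with $U_\emptyset=0$. For $J\subset I$, the notation $U_J(s)$ means that $s$ is first restricted to $J$. Consider the inequalities

$$U_{I\setminus e}(s)+U_{I\setminus e}(r)\le U_I(s)+U_I(r)\qquad(e\in I,\ s_e=+,\ r_e=-),\tag{2.1}$$

$$U_{I(p)}(s)+U_{I(p)}(-r)<0\qquad(s\text{ outside and }r\text{ inside at }p).\tag{2.2}$$

Repeated use of (2.1) gives

$$U_J(s)+U_J(r)\le U_I(s)+U_I(r)\qquad\text{if }s,r\text{ are opposite on }I\setminus J.\tag{2.3}$$

Suppose that at $p$ the vectors $s,s'$ are outside and opposite off $J$, while $r,r'$ are inside and opposite off $J'$. Adding two instances of (2.2) and using (2.3), we obtain

$$U_J(s)+U_J(s')+U_{J'}(-r)+U_{J'}(-r')<0.\tag{2.4}$$

**Proposition 7.** *Let $S$ be a union of closed cells of a simple family $\mathcal A$.*

(i) *If $S$ is realisable in an open set $\Omega$, then some $U$ satisfies (2.1), and (2.2) for all $p\in\Omega$. Moreover $U_H(s)=a_Hs$ for single hyperplanes $H$, where $a_H\in\mathbb R$.*

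(ii) *If $K$ is compact and some $U$ satisfies (2.1), and (2.2) for all $p\in K$, then $S$ is realisable in $K$.*

*Proof.* (i) Almost everywhere, a realising function $g$ is a constant plus finitely many terms $\alpha\operatorname{sgn}\ell$, with $\ell$ affine and nonconstant. The terms whose hyperplanes contain the flat $\bigcap I$ add up to $G_I(\ell_I(\mathbf x))$, where $G_I$ is odd, positively homogeneous of degree zero, and takes finitely many values. Let $U_I(s)$ be the essential supremum of $G_I$ on the orthant $s$. The essential infimum there is $-U_I(-s)$, and $U_H$ has the stated form.

The terms of $G_I$ which do not involve the coordinate $e$ are those of $G_{I\setminus e}$. Hence, for each $\mathbf y$ and all large $T$,

$$G_I(\mathbf y,\pm T)=G_{I\setminus e}(\mathbf y)\pm\kappa,$$

where $\kappa$ does not depend on $\mathbf y$. It follows that $U_I(s)\ge U_{I\setminus e}(s)+s_e\kappa$, which gives (2.1).

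Let $p\in\Omega$ and $I=I(p)$. Move $p$ slightly within $\bigcap I$, so that every hyperplane of $g$ through $p$ contains this flat. Near $p$ we then have $g=c+G_I\circ\ell_I$ for a constant $c$. Thus $c+U_I(s)<0<c-U_I(-r)$ for $s$ outside and $r$ inside, which gives (2.2).

(ii) By (2.2), for each $p\in K$ there is a number $c_p$ such that, with $I=I(p)$,

$$c_p+U_I(s)\le-(n+3)\eta,\qquad c_p-U_I(-r)\ge(n+3)\eta$$

for all $s$ outside and $r$ inside. One $\eta>0$ serves for all $p$, since there are only finitely many different sets of conditions.

By induction on $|I|$ we construct continuous odd functions $\varphi_I$ on $\mathbb R^I\setminus\{0\}$, positively homogeneous of degree zero, such that $\Phi_I(\mathbf y)=\sum_{\emptyset\ne J\subset I}\varphi_J(\mathbf y_J)$ satisfies

$$-U_I(-s)-|I|\eta\ \le\ \Phi_I\ \le\ U_I(s)+|I|\eta\quad\text{on the open orthant }s.\tag{2.5}$$

Let $\Psi$ be the sum of the terms with $J\ne I$. Take a unit vector $\mathbf z\in\mathbb R^I$, let $J$ be the set of its zero coordinates, and let $\tau$ be its sign vector on $I\setminus J$. By (2.3) there is a $\kappa$ with

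$$U_J(s)+\kappa\le U_I(s,\tau),\qquad U_J(s)-\kappa\le U_I(s,-\tau)\qquad\text{for all }s\in\{\pm1\}^J.$$

The function $\Psi-\Phi_J$ is continuous at $\mathbf z$. Hence, for a suitable constant $\kappa_{\mathbf z}$, the function $\kappa_{\mathbf z}+\Psi$ is within $\eta$ of $\kappa+\Phi_J$ near $\mathbf z$. By induction it obeys the bounds (2.5) there.

A partition of unity combines the constants $\kappa_{\mathbf z}$ into a continuous $\varphi$ on the sphere such that $\varphi+\Psi$ obeys these bounds. Since $\Psi$ is odd, $-\varphi(-\mathbf y)$ has the same property. We may therefore take $\varphi_I$ to be the odd part of $\varphi$.

Now put $\Phi(\mathbf x)=\sum_I\varphi_I(\ell_I(\mathbf x))$. For $p\in K$, the difference $\Phi-\Phi_{I(p)}\circ\ell_{I(p)}$ is continuous at $p$. So, almost everywhere near $p$, a constant plus $\Phi$ is at least $2\eta$ on $S$ and at most $-2\eta$ off $S$. A second partition of unity gives a continuous $\gamma$ for which $\gamma+\Phi$ has this property throughout $K$.

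It remains to approximate $\gamma+\Phi$ within $\eta$ by a member of $F_n$. For $\gamma$ we use [1]. If $|I|=1$, then $\varphi_I$ is a multiple of $\operatorname{sgn}$. If $|I|\ge2$, we use the classical fact that the transform

$$\psi\longmapsto\int_{|\boldsymbol\xi|=1}\operatorname{sgn}(\boldsymbol\xi\cdot\mathbf y)\,\psi(\boldsymbol\xi)\,d\boldsymbol\xi$$

multiplies the spherical harmonics of each odd degree by a nonzero constant [11, Section 3.4; 12]. Thus $\varphi_I$ is a uniform limit of such integrals with $\psi$ continuous. Their Riemann sums converge uniformly in $\mathbf y$, because the parts of a fine partition which meet $\mathbf y^\perp$ have uniformly small total measure. Each Riemann sum, composed with $\ell_I$, agrees almost everywhere with a member of $F_n$. ∎

Suppose that $S\subset K=E_1\times\dots\times E_n$, where each $E_l$ is a finite union of intervals. If $S$ is realisable in $K$, then it is realisable: subtract a large multiple of the number of indices $l$ with $x_l\notin E_l$. In particular, a bounded set is realisable whenever (2.1) and all instances of (2.2) can be satisfied.

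For the rest of this section $\mathcal A$ is the family of essential hyperplanes. When none is inconsistent, we choose each $\ell_H$ to be positive on the side of $S$. Changing a sign from $-$ to $+$ then never turns an inside vector into an outside one.

*Proof of Lemma 3.* We apply Proposition 7(i). An inconsistent $H$ contains two points with $I(p)=\{H\}$ at which (2.2) gives $U_H(-)<0$ and $U_H(+)<0$ respectively. A crossed pair gives two points with $I(p)=\{X,Y\}$ at which (2.2) gives $U_{XY}(-,+)<0$ and $U_{XY}(+,-)<0$. Both contradict (2.3) with $J=\emptyset$.

Suppose that $\{Z,W\}$ cuts the ridge $\{X,Y\}$, at a point $p$ which we may take to have $I(p)=\{X,Y,Z,W\}$. In this order of coordinates, consider the pairs

$$(+,-,+,+),\ (-,+,+,+)\qquad\text{and}\qquad(-,-,+,+),\ (-,-,-,-).$$

If $S$ is an intersection of half-spaces near $p$, the first pair is outside and the negatives of the second are inside. For a union the roles are exchanged. In either case (2.4) gives

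$$U_{ZW}(+,+)<-U_{XY}(-,-).\tag{2.6}$$

By (2.3), $-U_{ZW}(-,-)\le U_{ZW}(+,+)$. Hence $-U_R(-,-)$ decreases strictly as $R$ runs round a ridge cycle, which is impossible. ∎

*Proof of Theorem 4.* Only sufficiency remains. Put $U_H(s)=s$. For a pair in which neither hyperplane cuts the other, put $U_{XY}(s)=s_X+s_Y$. If $Y$ cuts $X$, modify this by subtracting $\frac14$ at $(s_X,s_Y)=(-,+)$ and adding $\frac14$ at the other three vectors. Linear functions satisfy (2.1) with equality, and the modifications at two distinct vectors have nonnegative sum. So (2.1) holds for $|I|\le2$.

Inequality (2.2) is clear when $|I(p)|=1$. Let $I(p)=\{X,Y\}$. If $S$ is locally a half-space, say $\ell_X\ge0$, then $Y$ cuts $X$, and both terms of (2.2) are negative. If $S$ is locally an intersection or a union of two half-spaces, the sum is at most $-2+\frac12$. This settles $n\le2$.

Let $n=3$ and $|I|=3$, so that $I=I(p)$ for exactly one $p$. Let $O$ be the set of outside vectors at $p$, and let $O'$ be the set of negatives of inside vectors. For $s\ne s'$ put

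$$\mu(s,s')=\max\{U_{I\setminus e}(s)+U_{I\setminus e}(s') : s_e\ne s'_e\}.$$

If $s\in O$ and $s'\in O'$, then $\mu(s,s')<0$, by (2.2) at points near $p$ on the lines $\bigcap(I\setminus e)$.

We claim that there is a $c$ such that $\mu<-2c$ on pairs from $O$ and $\mu<2c$ on pairs from $O'$. Both sets are down-sets of the cube, and each is the complement of the negative of the other. By symmetry assume $|O|\le4$. Note that $\mu(s,s')$ exceeds the sum of the six coordinates of $s$ and $s'$ by at most $\frac12$.

- If $|O|\le1$, any large $c$ will do.
- If $|O|=2$, the coordinate sum is $-4$ for the pair from $O$ and at most $2$ for pairs from $O'$. Take $c=\frac32$.
- If $|O|=3$, the corresponding upper bounds are $-2$ and $0$. Take $c=\frac12$.
- If $|O|=4$, then $O$ is a facet of the cube or the set of vectors with negative sum. In both cases $O=O'$, and we take $c=0$.

Define $U_I(s)$ as the least of the following numbers which apply: $-c-\eta$ if $s\in O$; $c-\eta$ if $s\in O'$; and $\Lambda$ always. Then (2.2) holds at $p$. For small $\eta>0$ and large $\Lambda$ we also have $U_I(s)+U_I(s')\ge\mu(s,s')$, which is (2.1). Proposition 7 completes the proof. ∎

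*Proof of Theorem 5.* Again only sufficiency remains. No hyperplane is inconsistent, since each contains just one facet.

Say that a polytope $P$ *owns* $I$ if $\bigcap I$ meets $P$ and $I$ contains a facet hyperplane of $P$. In that case let $A(I)$ be the set of facet hyperplanes of $P$ in $I$. Moving a point of $P\cap\bigcap I$ slightly, we see that every member of $I\setminus A(I)$ cuts every member of $A(I)$. In the same way, every pair in $A(I)$ is a ridge, and it is cut by every pair in $I\setminus A(I)$. As there is no crossed pair, $I$ has at most one owner. The owner of $I$ also owns every subset of $I$ which meets $A(I)$.

Call $A$ a *face* if it is owned and $A(A)=A$. Since there is no ridge cycle, we can number the ridges so that each has a larger number than all ridges which cut it. List the faces with at least two elements in increasing order of the largest number of a ridge which they contain, putting smaller faces first in case of a tie. This list has the following property:

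(∗) *If $I$ is owned, $|A(I)|\ge2$ and $e\in A(I)$, then every listed face contained in $I\setminus e$ precedes $A(I)$.*

Indeed, such a face is either a proper subset of $A(I)$, or it lies in $I\setminus A(I)$. In the second case all its ridges cut all those of $A(I)$.

Put $m_A=4^{(n+1)j}$ for the $j$th listed face, and $m_A=1$ if $|A|=1$. Put $h_\emptyset=0$ and otherwise

$$h_I=4^{|I|}\max\{m_A : A\subset I\text{ is a face}\}.$$

If $I$ has no owner, let $U_I\equiv h_I$. If it has an owner and $A=A(I)$, let

$$U_I(s)=\begin{cases}h_I&\text{if $s$ is positive throughout }A,\\ -m_A&\text{if $s$ is negative throughout }A,\\ m_A-1&\text{otherwise.}\end{cases}$$

Then $-h_I/4\le U_I\le h_I$ and $h_{I\setminus e}\le h_I/4$.

If $p$ is a boundary point of $P$, then $P$ owns $I(p)$, and the inside vectors are those which are positive throughout $A=A(I(p))$. The left side of (2.2) is therefore at most $(m_A-1)-m_A<0$. At points off the boundary of $S$, (2.2) is vacuous.

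Consider (2.1). If either term on the right is $h_I$, the right side is at least $3h_I/4\ge2h_{I\setminus e}$, as required. Otherwise $I$ is owned, and neither $s$ nor $r$ is positive throughout $A=A(I)$. If $e\notin A$, the two sides are equal. If $e\in A$, then $|A|\ge2$ and $U_I(s)=m_A-1$, and there are two cases.

- If $r$ is negative throughout $A$, the right side is $-1$. The left side is at most $(m_{A\setminus e}-1)-m_{A\setminus e}=-1$.
- Otherwise the right side is $2m_A-2$. By (∗), the left side is at most $2h_{I\setminus e}\le m_A/2$, which is smaller.

By Proposition 7, $S$ is realisable. ∎

*Proof of Theorem 6.* We may assume $\varepsilon<\frac12$. Write $\mathbb R^n=\mathbb R^2\times\mathbb R^2\times\mathbb R^{n-4}$. Choose $t\ge2$ points $(\mathbf u_i,\mathbf v_i,\mathbf z_i)$ in $(0,1)^n$, indexed modulo $t$, such that every point of the cube is within $\varepsilon/2$ of one of them. Choose also $\mathbf z_i'\in(0,1)^{n-4}$, and arrange that all the coordinates chosen are distinct.

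Let $C(\mathbf u,\delta)$ denote the cube with centre $\mathbf u$ and side $2\delta$. Define $2t$ boxes by

$$\begin{aligned}B_{2i}&=C(\mathbf u_i,2\delta)\times C(\mathbf v_i,\delta)\times C(\mathbf z_i,\delta),\\ B_{2i+1}&=C(\mathbf u_i,\delta)\times C(\mathbf v_{i+1},2\delta)\times C(\mathbf z'_i,\delta).\end{aligned}$$

For small $\delta$ they lie in the unit cube, are disjoint, have distinct facet hyperplanes and satisfy (ii). Moreover, the only other box met by a facet hyperplane of $B_j$ is $B_{j-1}$. Since $2t\ge4$, there is no crossed pair. Also, a ridge which cuts a ridge of $B_j$ must belong to $B_{j+1}$, so any ridge cycle uses every box. By Theorem 5, the union of each proper subfamily is realisable.

Put $\mathbf d=(\delta,\delta)$. Let $R_{2i}$ be the ridge of $B_{2i}$ given by $(x_3,x_4)=\mathbf v_i-\mathbf d$, and let $R_{2i+1}$ be the ridge of $B_{2i+1}$ given by $(x_1,x_2)=\mathbf u_i-\mathbf d$. Then

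- $R_{2i+1}$ cuts $R_{2i}$ at $(\mathbf u_i-\mathbf d,\ \mathbf v_i-\mathbf d,\ \mathbf z_i)$;
- $R_{2i+2}$ cuts $R_{2i+1}$ at $(\mathbf u_i-\mathbf d,\ \mathbf v_{i+1}-\mathbf d,\ \mathbf z'_i)$.

This is a ridge cycle, so (i) follows from Lemma 3.

Finally, any hyperplane $Q$ is at distance at least $\frac12$ from some point of the cube, so by (ii) it misses a box. Let $g$ realise the union of the other boxes. Take the limit of $g$ on $Q$ from one side, choosing the side of the box if $Q$ contains a facet. Almost everywhere on $Q$, this limit agrees with a member of $F_{n-1}$ and has the sign required for $S\cap Q$. This proves (iii). ∎

*Remark.* The example does not depend on any coincidence among the facets. The proof of (i) uses only that certain closed sets miss certain boxes and that certain flats cross ridges transversally. These conditions are open. Hence (i) survives every sufficiently small independent perturbation of the facets which leaves the set generic, as almost all perturbations do.

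## 3. GENERAL UNIONS OF BOXES

Theorem 5 reduces realisability to a search for cycles in directed graphs. We now allow the boxes to overlap and to share hyperplanes.

**Theorem 8.** *Fix $n\ge4$. Deciding whether a given union of boxes in $\mathbb R^n$ with integer vertices is realisable is P-complete under logarithmic-space reductions. For $n=4$ it is P-hard even for sets with no inconsistent hyperplane, no crossed pair and no ridge cycle.*

We work in $\mathbb R^4$ with finitely many *central* hyperplanes $x_l=3j$, $j\in\mathbb Z$, for which $\ell=x_l-3j$. We call $l$ the *direction* of the hyperplane. Four central hyperplanes of different directions meet at a point $p$. To *place* a condition on their signs is to put into $S$ those closed orthants of the cube $p+[-1,1]^4$ which satisfy it. We use two conditions, each of which contributes two boxes:

$$D(X,Y,Z,W):\quad s_X=+\ \text{ or }\ s_Y=+,$$

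$$T(X,Y,E,E'):\quad s_X=+\ \text{ or }\ s_E=s_{E'}=+.$$

Let $X,Y,W$ have different directions and let $\lambda\in\{1,3\}$. The *link* $L_\lambda(X,Y,W)$ is formed by placing $D(X,Y,Z,W)$ and $T(X,Y,E,E')$, and also $T(Z,W,E'',E''')$ if $\lambda=3$. Here $Z$ and the $E$'s are new hyperplanes of the appropriate directions, used nowhere else.

**Lemma 9.** *Consider (2.1) for the subsets of the quadruples of $L_\lambda(X,Y,W)$, together with (2.2) at the centres of its cubes. Prescribe $U_X(s)=xs$, $U_Y(s)=ys$ and $U_W(s)=ws$. If there is a solution, then*

$$2x>y+\lambda w\quad\text{and}\quad 3x>2\lambda w.\tag{3.1}$$

*Conversely, there is a solution if (3.1) holds, $x>y>0$ and $w>0$.*

*Proof.* Given a solution, put $\beta=-U_{XY}(-,+)$ and $M=-U_{XY}(-,-)$. Apply (2.4) to $T(X,Y,E,E')$ with $J=J'=\{X,Y\}$, outside vectors $(-,+,+,-),(-,+,-,+)$ and inside vectors $(+,-,-,-),(-,-,+,+)$. This gives $U_{XY}(+,+)<3\beta$. By (2.1),

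$$U_{XY}(+,+)\ge\beta+2y,\qquad U_{XY}(+,+)\ge M,\qquad M+\beta\le2x.$$

Hence $\beta>y$ and $\beta>M/3$, and so

$$M<2x-y,\qquad M<3x/2,\qquad U_{XY}(+,+)>3y.\tag{3.2}$$

It suffices to show that $\lambda w<M$. For $\lambda=1$, apply (2.4) to $D$, with outside vectors $(-,-,+,+),(-,-,-,-)$ and $J=\{X,Y\}$, and with inside vectors $(+,-,+,-),(-,+,-,-)$ and $J'=\{W\}$. This gives $w<M$. For $\lambda=3$, the argument for the last inequality of (3.2), applied to $Z,W$, gives $U_{ZW}(+,+)>3w$. Then $3w<M$ by (2.6).

For the converse, choose $\beta$ with

$$\max(y,x/2)<\beta<\min(x,\,2x-\lambda w).$$

Put $M=2x-\beta$ and $v=\max(\beta,M-2y)$. Then $\beta\le v<M<3\beta$ and $\lambda w<M$. We define $U$ in three stages.

*The two pairs.* Let $U_{XY}$ take the values $-M,\ -\beta,\ v,\ v+2y$ at $(-,-),(-,+),(+,-),(+,+)$ respectively. At all four vectors,

$$U_{XY}(s)\ge ys_Y+(v+y)s_X\qquad\text{and}\qquad U_{XY}(s)\ge xs_X+(x-\beta)s_Y.$$

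These give (2.1) for $e=X$ and $e=Y$. Also

$$U_{XY}\le-\beta\ \text{ when }s_X=-,\qquad \max U_{XY}<3\beta.\tag{3.3}$$

Choose $\eta>0$ with $\lambda w+\eta<M$. Put $z=(\lambda-1)w+\eta$, $U_Z(s)=zs$ and $U_{ZW}(s)=zs_Z+ws_W$. If $\lambda=3$, then $U_{ZW}$ satisfies the analogue of (3.3), with $w+\eta$ in place of $\beta$.

*The conditions $T$.* Choose $b>0$ with $\max U_{XY}-\beta<2b<2\beta$. For $I\subset\{X,Y,E,E'\}$ put

$$U_I(s)=U_{I\cap\{X,Y\}}(s)+b\sum_{H\in I\setminus\{X,Y\}}s_H.$$

This inherits (2.1). At the centre, an outside vector has value at most $-\beta$. The negative of an inside vector has value at most $\max(2b-\beta,\ \max U_{XY}-2b)<\beta$. Thus (2.2) holds. The second condition $T$, if present, is treated in the same way.

*The condition $D$.* Put $h=\max(v,\lambda w+\eta)<M$, $a_X=x$ and $a_Y=y$. Let $I\subset\{X,Y,Z,W\}$ meet both $\{X,Y\}$ and $\{Z,W\}$.

- If $I\cap\{X,Y\}=\{H\}$, let $U_I(s)$ be $-a_H$ for $s_H=-$ and $a_H+2h$ for $s_H=+$.
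- If $X,Y\in I$, let $U_I(s)$ be $-M$, $h$ or a large number $\Lambda$, according as none, one or both of $s_X,s_Y$ are positive.

The left side of (2.2) is at most $h-M<0$. For (2.1) there are three cases.

- If $e\in\{Z,W\}$, then $U_{I\setminus e}\le U_I$ at every vector.
- If $I\cap\{X,Y\}=\{e\}$, the right side is $2h$, and each term on the left is at most $\lambda w+\eta\le h$.
- Let $\{e,H\}=\{X,Y\}\subset I$. If $s_H=+$, the right side contains $\Lambda$. If $s_H=-$ and $r_H=+$, both sides equal $2h$. If $s_H=r_H=-$, we need $-2a_H\le h-M$, which holds since $h\ge M-2y$ and $a_H\ge y$. ∎

*Proof of Theorem 8.* The facet hyperplanes of any boxes form a simple family. For fixed $n$, the system in Proposition 7 has polynomial size and can be written down in polynomial time. It is homogeneous, so "$<0$" may be replaced by "$\le-1$". Membership in P follows from polynomial-time linear programming [13].

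For hardness it suffices to treat $n=4$. Indeed, $S\times[0,1]^{n-4}$ is realisable exactly when $S$ is, by Fubini's theorem in one direction and by the observation after Proposition 7 in the other.

Take a finite set of nodes and a set of *rules* $(i;j,k)$, each with $i,j,k$ distinct. Give each node $i$ its own central hyperplane $P_i$ of direction 1. For each rule take new central hyperplanes $V,W,Y,Y'$ of directions $2,3,4,4$, and form the links

$$L_3(W,Y,P_k),\qquad L_1(V,P_j,W),\qquad L_1(P_i,Y',V).$$

Any two links of the resulting set $S$ have at most one central hyperplane in common. We claim that $S$ is realisable if and only if there are real numbers $p_i$ with

$$3p_i>p_j+2p_k\qquad\text{for every rule }(i;j,k).\tag{3.4}$$

If $S$ is realisable, take the numbers $a_H$ of Proposition 7(i) and put $p_i=a_{P_i}$. Lemma 9 gives

$$a_W>2p_k,\qquad 2a_V>p_j+a_W,\qquad 3p_i>2a_V,\tag{3.5}$$

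and (3.4) follows.

Conversely, scale and translate a solution of (3.4) into $[1,1.1]$. For each rule choose $a_W,a_V$ satisfying (3.5), and put $a_Y=a_{Y'}=0.1$. Then $2<a_W<2.3$ and $a_V>1.5$, and all three links satisfy the hypotheses of the converse in Lemma 9. The solutions for different links overlap only on single hyperplanes, where they agree.

Let $\tilde S$ be formed like $S$, but with cubes of side 3 instead of 2. Let $K=E^4$, where $E$ is the union of the intervals $[3j-1,3j+1]$ over the values of $j$ in use. Then $S\subset K$, and $S$ agrees with $\tilde S$ in $K$. We apply Proposition 7(ii) to $\tilde S$ and the hyperplanes $x_l=3j$ and $x_l=3j\pm\frac32$. On each set $I$ not yet treated, taken in order of size, let $U_I$ be a constant large enough for (2.1). Inequality (2.2) holds at the centres of the occupied cubes, and hence by (2.3) at their other points in $K$. Elsewhere in $K$ it is vacuous. So $S$ is realisable in $K$, and therefore in $\mathbb R^4$. This proves the claim.

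Call a nonempty set $N$ of nodes *closed* if every $i\in N$ has a rule $(i;j,k)$ with $j,k\in N$. If $N$ is closed, (3.4) fails at a node of $N$ with least $p_i$. If no set is closed, we can remove the nodes one at a time, each time choosing a node $i$ with no rule whose $j$ and $k$ both remain. Giving the $m$th node removed the value $-4^{-m}$ then solves (3.4). Thus $S$ is realisable exactly when no set is closed.

Evaluating a monotone Boolean circuit of fan-in two is P-complete [14]. Given such a circuit, whose output gate $o$ is not an input, take two nodes $u,u'$ for each gate or input $u$. For $i=u$ and for $i=u'$ introduce the following rules:

- $(i;a,b')$, if $u=a\wedge b$;
- $(i;a,a')$ and $(i;b,b')$, if $u=a\vee b$;
- $(i;o,o')$, if $u$ is a true input.

False inputs receive no rules. If $o$ is true, the nodes of the true gates and inputs form a closed set. Conversely, induction along the circuit shows that all nodes of a closed set belong to true gates or inputs. Following rules downwards within the set, we reach an input, so the set contains $o$. Hence $S$ is realisable exactly when the circuit is false. The construction uses logarithmic space and P is closed under complement, so the problem is P-hard.

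It remains to check that $S$ has none of the three obstructions. The conditions $D$ and $T$ are monotone, and near a wall $x_l=3j\pm1$ the set $S$ lies on one fixed side of that wall. So no hyperplane is inconsistent, and neither a wall nor a pair containing a wall cuts anything. A crossed pair of central hyperplanes would lie in a single link. The inequalities of that link would then be unsolvable, by (2.3) and the proof of Lemma 3, whereas Lemma 9 solves them with $x=3$ and $y=w=1$. Finally, a ridge of central hyperplanes can be cut only at the centre of some $D(X,Y,Z,W)$, by $\{Z,W\}$. This pair is not a ridge, since no condition placed on both $Z$ and $W$ depends on $s_W$. ∎

## 4. DISCUSSION

Under the intersection condition considered in [5], the two-point character of the planar theorem persists in dimension three and fails in every higher dimension. The set in Theorem 6 is realisable in any region which omits one ball of radius $\varepsilon$ centred in the cube. Given $t$, we can therefore choose $\varepsilon$ so that it is realisable in a neighbourhood of any $t$ hyperplanes, and in particular of any $t$ points. Consequently no list of forbidden configurations, each involving a bounded number of points, characterises realisability for $n\ge4$. The method of sections used in [5] is also incomplete there.

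A simple geometric description nevertheless survives in all dimensions for the disjoint polytopes of Theorem 5. For unions of boxes in a fixed dimension, the obstructions in Definitions 1 and 2 can be detected by comparing coordinates and following paths in a directed graph, and hence in nondeterministic logarithmic space. By Theorem 8, no criterion of that complexity covers all unions of boxes in $\mathbb R^4$ unless $\mathrm P=\mathrm{NL}$.

Two limitations should be noted. First, the boxes in Theorem 8 share facet hyperplanes, which the intersection condition permits. We do not know whether the problem remains P-hard for overlapping polytopes whose facets all lie in different hyperplanes. Second, Proposition 7 passes through uniform approximation, so our proofs of realisability give no bound on the number of hidden units.
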